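# Optimal acceleration of the randomized extended Kaczmarz method for an arbitrary spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors, how far the randomized Kaczmarz method can be accelerated by linear recurrences when the singular values of $A$ lie in a given union of intervals. The answer is $\sup_\rho \nu(\rho)/\gamma_\rho$ random rows per digit of accuracy. Here $\nu(\rho)$ is an effective dimension at level $\rho$, and $\gamma_\rho$ is the probability that a planar Brownian motion travels from the origin to distance $\rho$ without touching the spectral set. We construct a method that attains this count, uses each sampled row once, and stores a polylogarithmic number of vectors. We also prove that no method with prescribed coefficients does better, whatever its memory. An extended version computes the minimum norm least squares solution of any system, and the spectral set can be learned at a comparable cost. In particular, independent rows can exploit gaps and clusters in the spectrum as well as Chebyshev iteration does.

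## 1. Introduction

The Kaczmarz method [1] solves a linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$
by correcting the current approximation with one equation at a time. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $A$, and put $\lambda_i=\sigma_i^2/\|A\|_F^2$.

For consistent systems, Strohmer and Vershynin [2] proved that the randomized Kaczmarz (RK) method, which draws its rows independently, needs $O(1/\lambda_r)$ steps per digit of accuracy. For inconsistent systems, the randomized extended Kaczmarz (REK) method of Zouzias and Freris [3] has the same rate; see also Du [4]. Momentum lowers the count to about $\sqrt{\nu_0/\lambda_r}$ [5, 6, 7, 8], where $\nu_0$ is a coherence parameter that is at most $m$ when the rows have equal norms.

These bounds do not see how the singular values are spaced. Jiao, Jin and Lu [9] and Steinerberger [10] showed that RK treats different singular vectors very differently, and Steinerberger asked whether this can be used for acceleration. Zhang and Li [11] computed the mean error of REK along every singular vector and used it to explain the fast initial phase of the method, called preconvergence. Their example has 999 singular values of order one and a single one near $10^{-4}$. After the initial phase REK almost stops on this matrix, although a Krylov method finds it easy.

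With exact matrix-vector products, the best rate of polynomial acceleration on a given spectral set is classical. It is the value at the origin of the Green function of the set [12]. With random rows, the mean error is still a polynomial in $A^TA$ applied to the initial error (see [13] for momentum), but the long steps needed for small singular values amplify the sampling noise.

Some special spectra have been treated. Dereziński, Needell, Rebrova and Yang [14] remove large outlying singular values by block projections, and Ke and Luo [15] give a kernel-augmented method for nearly singular systems. The closest result is due to Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [16]. For a fixed number of spectral bands with condition numbers $\kappa_i$, they use $n\prod_i\tilde O(\kappa_i^2)$ random rows, under an independence assumption on the coordinates of a row. With exact gradients they need only $\tilde O(\prod_i\sqrt{\kappa_i})$ steps.

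In this paper, we give the counterpart of the classical theory for random rows. We attach a number $\mathcal N$, defined in (3) below, to any union of intervals and prove three results.

- $\tilde O(\mathcal N\log(1/\varepsilon))$ rows and $\tilde O(1)$ stored vectors suffice for accuracy $\varepsilon$. With column sampling as in REK, this extends to inconsistent systems (Theorem 5).
- Every method that combines Kaczmarz corrections with prescribed coefficients needs $\Omega(\mathcal N\log(1/\varepsilon))$ rows (Theorem 6).
- The intervals need not be known in advance (Theorem 7).

For a single interval, this recovers the accelerated rate up to logarithms. For bands, it replaces $\prod_i\kappa_i^2$ by $\prod_i\sqrt{\kappa_i}$ and removes the independence assumption. The number of bands is unrestricted.

Several tools come from earlier work. Polynomials orthogonal on a contour around the spectrum were used by Saad [17]. Barth and Manteuffel [18] showed that a rational formula for the adjoint shortens the Arnoldi recurrence. Yarotsky [19] used contours and rational approximation to design stationary stochastic gradient methods for power-law spectra. Our stability proof is a small-gain argument, as in [20], and Lemma 1(a) is a variant of an estimate of Benedicks [21].

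Section 2 fixes the notation. The method and the main results are in Section 3, and Section 4 evaluates the bound in examples.

## 2. Notations and preliminaries

We write $A^{(i)}$ for the $i$th row of $A$, $\mathcal R(A)$ for its column space, and $x_\star=A^\dagger b$. For a positive semidefinite $H$, let $\|u\|_H^2=u^THu$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Put $M=A^TA/\|A\|_F^2$. To *draw a row* is to choose $i$ with probability $\|A^{(i)}\|_2^2/\|A\|_F^2$, independently of the past, and to form
$$a=(A^{(i)})^T/\|A^{(i)}\|_2,\qquad \beta=b^{(i)}/\|A^{(i)}\|_2.$$
Thus $\mathbb E[aa^T]=M$.

**Linear Kaczmarz methods.** Such a method with $T$ rows is given by fixed real numbers $\psi_t$ and $L_{ts}$, with $\psi_{T+1}=1$. It draws $(a_s,\beta_s)$ for $s=1,\dots,T$, forms
$$x_t=\psi_tx_0-\sum_{1\le s<t}L_{ts}\,(a_s^Tx_s-\psi_s\beta_s)\,a_s,\qquad t=1,\dots,T+1,$$
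and returns $x_{T+1}$. The class contains RK with any prescribed relaxation, mini-batching, averaging or momentum.

**The effective dimension.** For $s>0$, let $\nu_A(s)$ be the least number such that
$$\mathbb E\big[(a^T(M+sI)^{-1}a)\,aa^T\big]\preceq\nu_A(s)\,M. \tag{2}$$
Call a function $\nu$ *admissible* if $\nu(s)$ is nonincreasing, $s\nu(s)$ is nondecreasing, and $1/(1+s)\le\nu(s)\le1/s$. The function $\nu_A$ is admissible. Its limit $\nu_0=\nu_A(0+)$ is the parameter used in [7, 8], and $\min(\nu_0,1/s)$ is an admissible upper bound for $\nu_A$.

**Spectral sets.** Fix $0<\eta\le1/2$ and $0<\mu\le1/6$, and put $\Lambda=\eta^{-1}\log(e/\mu)$. The notation $\tilde O$ hides a factor $\Lambda^C$.

A set $F\subset[\mu,2]$ is *thick* if it is a finite union of intervals $[s,t]$ with $t\ge e^\eta s$. An *inclusion set* is a thick set $E$ with $[1/6,1]\subset E\subset[\mu,1]$. For instance, if $\mu\le\lambda_r/2$, then
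$$E_A=\Big([1/6,1]\cup\bigcup_i\,[e^{-\eta}\lambda_i,e^{\eta}\lambda_i]\Big)\cap(0,1]$$
is an inclusion set. For admissible $\nu$, let $\mathcal A(E,\nu)$ be the class of matrices with $\lambda_1,\dots,\lambda_r\in E$ and $\nu_A\le4\nu$. The interval $[1/6,1]$ and the factor 4 leave room for the test matrices in Theorem 6.

Let $\gamma_\rho(F)$ be the probability that a Brownian motion in $\mathbb C$, started at $0$, reaches the circle $|\zeta|=\rho$ before it meets $F$. Our measure of complexity is
$$\mathcal N(F,\nu)=\sup_{\rho\in F}\frac{\nu(\rho)}{\gamma_\rho(F)}. \tag{3}$$
It does not decrease when $F$ is enlarged.

**Green functions.** We use standard facts from [22]. Let $K$ be a finite union of disjoint nondegenerate intervals or closed Jordan domains. Its equilibrium measure $\pi_K$ is an atomless probability measure on $\partial K$, and its Green function is
$$g_K(\zeta)=\int\log|\zeta-\omega|\,d\pi_K(\omega)-\log\operatorname{cap}K. \tag{4}$$
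This function is continuous and subharmonic, vanishes on $K$, and is positive and harmonic outside $K$. It decreases when $K$ is enlarged. Every polynomial $p$ satisfies the Bernstein–Walsh inequality
$$|p(\zeta)|\le e^{(\deg p)\,g_K(\zeta)}\max_K|p|. \tag{5}$$

We work in exact arithmetic and count drawn rows and stored vectors. The scalar coefficients, which depend only on the spectral set and on $\nu$, are not counted.

## 3. Convergence analysis

We begin with four lemmas. The main point of the first is that a thick set can be widened into the complex plane at almost no loss in the convergence rate.

**Lemma 1.** *Let $F$ be thick and $G(\rho)=g_F(-\rho)$.*

*(a) $G(0)/G(\rho)\le\gamma_\rho(F)\le C\,G(0)/G(\rho)$ for all $\rho>0$.*

*(b) If $0<s<t$, then $G(s)\le G(t)\le\sqrt{t/s}\,G(s)$. If also $F\cap(s,t)=\emptyset$, then $G(t)\le C\log(et/s)\,G(s)$.*

*(c) $c\sqrt\mu\le G(0)\le\log(C/\eta)$.*

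*(d) Let $\epsilon_0=c_0\Lambda^{-2}$, where $c_0$ is a small absolute constant. Suppose that $K\supset F$ and that every $\zeta\in K$ satisfies $|\zeta-\lambda|\le\epsilon_0\lambda$ for some $\lambda\in F$. Then $g_K(0)\ge G(0)/2$.*

**Proof.** By (4), $G$ is increasing and $g_F(\zeta)\le G(|\zeta|)$. By Harnack's inequality in $\mathbb C\setminus[0,\infty)$, we have $g_F\ge cG(\rho)$ on the left half of the circle $|\zeta|=\rho$.

(a) Stop the Brownian motion when it meets $F$ or this circle. The mean of $g_F$ at the stopping point is $G(0)$, which gives the first inequality.

For the second, it suffices to show that at least half of the escape probability lies on the left half circle. The exit time from the disc depends only on the imaginary part and the absolute value of the real part. Given these, the excursions of the real part have independent fair signs. So reversing the sign of the excursion in progress at the exit time preserves the law. This reversal turns a path that avoids $F$ and exits on the right into one that avoids $F$ and exits on the left.

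(b) The map $\zeta\mapsto\sqrt{-\zeta}$ sends the slit plane to a half-plane, where Harnack's inequality gives the factor $\sqrt{t/s}$.

Let $\bar G(\rho)$ be the mean of $g_F$ over $|\zeta|=\rho$, so that $cG\le\bar G\le G$. On a gap $(s,t)$, the function $\bar G$ is nonnegative and affine in $\log\rho$. Hence $\bar G(t)\le\log(t/s)\,\bar G(es)$ if $t\ge es$. Together with the first claim, this proves the second for all $t>s$.

(c) We have $[s,e^\eta s]\subset F\subset[\mu,2]$ for some $s$, and $g_{[s,t]}(0)=\log\frac{\sqrt t+\sqrt s}{\sqrt t-\sqrt s}$.

(d) The function $g_F-g_K$ is bounded and harmonic outside $K$. Hence $G(0)-g_K(0)=\mathbb E[g_F(Z)]$, where $Z$ is the point at which the Brownian motion first meets $K$.

Suppose that $\rho\le|Z|<2\rho$, an event of probability at most $\gamma_\rho(F)$. Choose $\lambda\in F$ with $|Z-\lambda|\le\epsilon_0\lambda$. By thickness, $F$ contains a radius of the disc $|\zeta-\lambda|\le\eta\lambda/4$. The function $g_F$ vanishes on this radius and is at most $G(4\rho)\le2G(\rho)$ in the disc. The square-root estimate for harmonic measure in a slit disc gives
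$$g_F(Z)\le C\sqrt{\epsilon_0/\eta}\;G(\rho).$$
Summing over $O(\log(e/\mu))$ dyadic values of $\rho$ and using (a), we obtain $\mathbb E[g_F(Z)]\le C\sqrt{\epsilon_0}\,\Lambda\,G(0)\le G(0)/2$. ∎

Next we place a contour in this neighbourhood of $F$. On a contour $\Gamma$ we use the measure $d\ell=|d\zeta|/|\zeta|$, the inner product $\langle f,g\rangle=\int_\Gamma f\bar g\,d\ell$, and its norm $\|f\|$. For a polynomial $f$, put
$$D_\lambda f=\frac{f(\zeta)-f(\lambda)}{\zeta-\lambda}.$$

**Lemma 2.** *Let $F$ be thick. There are a set $K$ as in Lemma 1(d), a contour $\Gamma\subset K$ symmetric about the real axis, and a number $B=\Lambda^C$ with the following properties.*

*(a) $\|1\|\le B$, and for all polynomials $f$ and all $\lambda\in F$,*
$$|f(\lambda)|\le B\|f\|,\qquad \big\|(|\zeta|+\lambda)D_\lambda f\big\|\le B\|f\|.$$

*(b) Let $|\zeta_0|\le3$ and $|\zeta_0-\omega|\ge\Lambda^{-3}|\omega|$ for all $\omega\in K$. For every $k$ there is a polynomial $P$ of degree $k$ with $P(\zeta_0)=1$ and $\|P\|\le\exp(\Lambda^C-k\,g_K(\zeta_0))$.*

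*(c) For $0<\chi<1/2$ there is a function $\Phi(\zeta)=\sum_{l=1}^J\phi_l/(\zeta-\omega_l)$, with $J\le\Lambda^C\log(1/\chi)$ poles off $\Gamma$, such that $|\Phi(\zeta)-\bar\zeta|\le\chi$ on $\Gamma$.*

**Proof.** Fill all gaps of $\log F$ that are shorter than $\epsilon_0/4$. This leaves at most $\Lambda$ intervals, with centres $o_i$ and half-lengths $d_i\in[\eta/2,\Lambda]$. Put $t=\epsilon_0/(100\Lambda)$ and
$$\varphi_i(w)=\exp(o_i+d_i\cosh w),\qquad \Gamma_j=\bigcup_i\varphi_i(\{\operatorname{Re}w=jt\}),\quad j=1,2,3.$$
Let $\Gamma=\Gamma_2$, and let $K$ be the closed region bounded by $\Gamma_3$.

In the coordinate $\log\zeta$, these curves are confocal ellipses within distance $d_i\sinh3t\le\epsilon_0/25$ of their interval. So $K$ is as in Lemma 1(d), and ellipses around different intervals are at least $\epsilon_0/8$ apart. An interval and its three ellipses have mutual distances at least $d_i(\cosh t-1)$. Consequently $\ell(\Gamma_j)\le C\Lambda$, and
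$$|\zeta-\omega|\ge\Lambda^{-C}(|\zeta|+|\omega|) \tag{6}$$
whenever $\zeta$ and $\omega$ lie in two different sets among $F,\Gamma_1,\Gamma_2,\Gamma_3$.

(a) Cauchy's formula and (6) give $|f(\lambda)|\le\Lambda^C\int_\Gamma|f|\,d\ell\le\Lambda^C\|1\|\,\|f\|$. Hence $\|f-f(\lambda)\|\le\Lambda^C\|f\|$, and the last bound follows from (6).

(b) Traverse the curves of $\Gamma_3$ one after another, and cut this path into $k$ consecutive pieces of $\pi_K$-mass $1/k$. Let $P$ have one zero in each piece, normalized by $P(\zeta_0)=1$.

Fix $\zeta\in\Gamma$ and consider the function $\omega\mapsto\log|(\zeta-\omega)/(\zeta_0-\omega)|$ on the path. By (4), its $\pi_K$-mean is $-g_K(\zeta_0)$. By (6) and the assumption on $\zeta_0$, its absolute value and its derivative with respect to $\ell$ are at most $\Lambda^C$. So its total variation, including the jumps between curves, is at most $\Lambda^C$. The sum of its values at the zeros is $\log|P(\zeta)|$, and this sum differs from $k$ times the mean by at most the total variation.

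(c) On the line $\operatorname{Re}w=2t$ we have $\overline{\varphi_i(w)}=\varphi_i(4t-w)$. Thus $\bar\zeta$ extends from $\Gamma$ to a function $S$ that is analytic and bounded by 3 on the closed rings between $\Gamma_1$ and $\Gamma_3$. For $\zeta\in\Gamma$,
$$\bar\zeta=\frac1{2\pi i}\int_{\Gamma_3-\Gamma_1}\frac{S(\omega)}{\omega-\zeta}\,d\omega .$$
By (6), we can cut $\Gamma_1\cup\Gamma_3$ into at most $\Lambda^C$ arcs, each of diameter at most half its distance from $\Gamma$. On each arc, replace $1/(\omega-\zeta)$ by its polynomial interpolant in $\omega$ at $q$ distinct points $\omega_l$ of the arc. The interpolant is a combination of the functions $1/(\omega_l-\zeta)$, and its error is
$$\Big|\frac1{\omega-\zeta}\prod_{l=1}^q\frac{\omega-\omega_l}{\zeta-\omega_l}\Big|\le\frac{2^{-q}}{|\omega-\zeta|}.$$
After integration the total error is at most $2^{-q}\Lambda^C$. We take $q=\lceil\log_2(\Lambda^C/\chi)\rceil$. ∎

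We can now define the method. Let $p_0,p_1,\dots$ be the orthonormal polynomials on $\Gamma$. By symmetry they have real coefficients, and
$$\zeta p_j=\sum_{i\le j+1}h_{ij}p_i,\qquad h_{ij}=\langle\bar\zeta p_i,p_j\rangle,\qquad h_{j+1,j}\ne0.$$
Choose parameters $\Theta\ge2B$ and $0<\delta\le1/6$. Let $k$ be the least index with $|p_k(0)|\ge\Theta$; Lemma 3 shows that it exists. The batch sizes are
$$N_j=\Big\lceil 4B^2\delta^{-2}\int_\Gamma|p_j(\zeta)|^2\,\nu(|\zeta|)\,d\ell\Big\rceil,\qquad 0\le j<k. \tag{7}$$

Take $\Phi$ from Lemma 2(c) with $\chi=\delta\mu/(Bk^2\Theta)$, and put $\tilde h_{ij}=\operatorname{Re}\langle\Phi p_i,p_j\rangle$ for $i\le j$. Then $|h_{ij}-\tilde h_{ij}|\le\chi$. Since $D_{\omega_l}p_i$ has degree less than $j$, it is orthogonal to $p_j$. Therefore
$$\tilde h_{ij}=\operatorname{Re}\sum_{l=1}^J\theta_{lj}\,p_i(\omega_l),\qquad \theta_{lj}=\phi_l\,\big\langle(\zeta-\omega_l)^{-1},p_j\big\rangle. \tag{8}$$
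By (8), the whole history of the recurrence can be kept in $J$ complex momentum vectors.

**Algorithm 1.** One cycle of the accelerated method

> INPUT: $A$, $b$ and an approximation $x$
>
> OUTPUT: $x+y_k/p_k(0)$
>
> Set $y_0=0$ and $V_1=\dots=V_J=0$
>
> For $j=0,1,\dots,k-1$ do
>
> - Draw $N_j$ rows, and let $\Delta_j$ be the average of $\big(a^Ty_j+p_j(0)(a^Tx-\beta)\big)\,a$ over them
> - Set $V_l=V_l+p_j(\omega_l)\,y_j$ for $l=1,\dots,J$
> - Set $y_{j+1}=\big(\Delta_j-\operatorname{Re}\sum_l\theta_{lj}V_l\big)/h_{j+1,j}$
>
> End for

Any number of cycles forms a linear Kaczmarz method. In batch $j$, the point is $p_j(0)x+y_j$ and $\psi=p_j(0)$. The next lemma bounds the cost of a cycle.

**Lemma 3.** *The index $k$ is finite, and*
$$\log(\Theta/B)\le k\,g_F(0)\le\Lambda^C\log\Theta,\qquad J\le\Lambda^C\log(\Theta/\delta),$$
$$\sum_{j<k}N_j\le\Lambda^C\delta^{-2}\,\mathcal N(F,\nu)\log\Theta .$$

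**Proof.** By Lemma 2(a) and (5),
$$|p_j(-\rho)|\le Be^{jG(\rho)},\qquad\rho\ge0. \tag{9}$$
This gives the lower bound for $k$.

Suppose that $|p_j(0)|<\Theta$ for all $j\le k'$. Take $P$ of degree $k'$ from Lemma 2(b) with $\zeta_0=0$, and expand it in the $p_j$. By Cauchy–Schwarz and Lemma 1(d),
$$1=P(0)\le\Theta\sqrt{k'+1}\,\exp\big(\Lambda^C-k'G(0)/2\big).$$
With Lemma 1(c), this yields the upper bound for $k$. The bound for $J$ follows.

To count the rows, we show that
$$\sum_{j<k}\int_{\Gamma\cap\{|\zeta|\le\rho\}}|p_j|^2\,d\ell\le8+CkG(\rho). \tag{10}$$
Compress the multiplications by $\zeta$ and by $\rho/(\zeta+\rho)$ to the polynomials of degree less than $k$, and call the results $\mathcal Z$ and $\mathcal T$. The eigenvalues of $\mathcal Z$ are the zeros $\zeta_1,\dots,\zeta_k$ of $p_k$. Its numerical range lies in the sector $|\arg\zeta|\le\pi/4$, because $\Gamma$ does.

The operators $\mathcal T$ and $\rho(\mathcal Z+\rho)^{-1}$ both have norm at most one. They agree on all $(\zeta+\rho)f$ with $\deg f\le k-2$, a subspace of codimension one. So their traces differ by at most 2. In the sector we have $|\rho/(\zeta+\rho)|\le C\log|1+\rho/\zeta|$. Hence, by (9) and $|p_k(0)|\ge B$,
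$$\operatorname{Re}\operatorname{tr}\mathcal T\le2+C\sum_i\log|1+\rho/\zeta_i|=2+C\log\Big|\frac{p_k(-\rho)}{p_k(0)}\Big|\le2+CkG(\rho).$$
The real part of $\rho/(\zeta+\rho)$ is positive on $\Gamma$ and at least $1/4$ where $|\zeta|\le\rho$. This proves (10).

Now cover $\Gamma$ by $O(\Lambda)$ annuli $\rho/4\le|\zeta|\le4\rho$ with $\rho\in F$. On such an annulus $\nu(|\zeta|)\le4\nu(\rho)$. By (10) and Lemma 1(a,b), the mass of $\sum_{j<k}|p_j|^2d\ell$ there is at most $\Lambda^C(\log\Theta)/\gamma_\rho(F)$. Rounding up in (7) costs at most a factor 2, since $\nu(|\zeta|)\ge1/4$ on $\Gamma$. Summing over the annuli completes the proof. ∎

The last lemma shows that the sampled recurrence follows the exact one. The shift $\alpha$ is needed only in Theorem 7.

**Lemma 4.** *Let $\nu_A\le4\nu$ and $\alpha\ge0$, and suppose that the nonzero eigenvalues of $H=M+\alpha I$ lie in $F$. Let $H_j$ be $\alpha I$ plus the average of $aa^T$ over $N_j$ newly drawn rows. For a fixed vector $e$, put $y_0=0$ and*
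$$u_j=p_j(0)e+y_j,\qquad h_{j+1,j}\,y_{j+1}=H_ju_j-\sum_{i\le j}\tilde h_{ij}y_i .$$
*Then*
$$\mathbb E\sum_{j=0}^k\|u_j-p_j(H)e\|_H^2\le(6\delta B)^2\|e\|_H^2 .$$

**Proof.** Denote the left side by $Y^2$, and put $X^2=\mathbb E\sum_{j\le k}\|u_j\|_H^2$. Both are finite. Lemma 2(a) gives $\sum_jp_j(\lambda)^2\le B^2$ on $F$, so $X\le B\|e\|_H+Y$.

Define a linear map $U$ on polynomials of degree at most $k$ by $U(p_j)=u_j$. Then $U(1)=e$. Since $\sum_ih_{is}p_i(0)=0$, the recurrence reads
$$U(\zeta p_s)=Hu_s+\xi_s+\xi_s',\qquad \xi_s=(H_s-H)u_s,\qquad \xi'_s=\sum_{i\le s}(h_{is}-\tilde h_{is})y_i .$$
Write $D_\lambda p_j=\sum_{s<j}q_{js}(\lambda)p_s$, so that
$$p_j=p_j(\lambda)+\sum_{s<j}q_{js}(\lambda)\,(\zeta-\lambda)p_s.$$
Apply $U$ and take the component along an eigenvector of $H$ with eigenvalue $\lambda$. Doing this for every eigenvector gives
$$u_j-p_j(H)e=\sum_{s<j}q_{js}(H)(\xi_s+\xi'_s). \tag{11}$$

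For $\lambda\in F$, Lemma 2(a) shows that the matrix $(q_{js}(\lambda))$ has norm at most $B/\lambda$. By Cauchy–Schwarz, it also gives
$$\lambda\sum_jq_{js}(\lambda)^2=\lambda\sup_{\deg f\le k,\ \|f\|=1}|\langle D_\lambda f,p_s\rangle|^2\le B^2\int_\Gamma\frac{|p_s|^2}{\lambda+|\zeta|}\,d\ell. \tag{12}$$

The $\xi_s$ are martingale differences. By (2) and $H\succeq M$, for every $\rho>0$,
$$\mathbb E\big[\xi_s^T(H+\rho I)^{-1}\xi_s\big]\le\frac{4\nu(\rho)}{N_s}\,\mathbb E\|u_s\|_H^2 .$$
Combining this with (12) and (7), we get
$$\mathbb E\sum_j\Big\|\sum_{s<j}q_{js}(H)\xi_s\Big\|_H^2\le\sum_s\frac{4B^2}{N_s}\Big(\int_\Gamma|p_s|^2\nu(|\zeta|)\,d\ell\Big)\mathbb E\|u_s\|_H^2\le\delta^2X^2 .$$

For the terms $\xi'_s$, recall that $y_i=u_i-p_i(0)e$ and $|p_i(0)|<\Theta$ for $i<k$. Their contribution to $Y$ in (11) is therefore at most
$$\frac B\mu\,k\chi\,\big(X+\sqrt k\,\Theta\|e\|_H\big)\le\delta(X+\|e\|_H).$$
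Altogether, $Y\le2\delta X+\delta\|e\|_H\le2\delta Y+3\delta B\|e\|_H$, which gives the claim. ∎

We now turn to the main results.

**Theorem 5.** *Let $E$ be an inclusion set, $\nu$ admissible, and $A\in\mathcal A(E,\nu)$. Run Algorithm 1 with $F=E$, $\Theta=8B/\sqrt\mu$ and $\delta=1/6$. Then a cycle draws $\tilde O(\mathcal N(E,\nu))$ rows and stores $\tilde O(1)$ vectors. Moreover, for $x_0\in\mathcal R(A^T)$ the following hold.*

*(i) If (1) is consistent, the approximation $x_t$ after $t$ cycles satisfies*
$$\big(\mathbb E\|x_t-x_\star\|_2^2\big)^{1/2}\le4^{-t}\|x_0-x_\star\|_2 .$$

*(ii) Let $b$ be arbitrary, $z_0\in b+\mathcal R(A)$, and also $A^T\in\mathcal A(E,\nu)$. Obtain $z_t$ by one cycle for $A^Tz=0$ from $z_{t-1}$, and then $x_t$ by one cycle for $Ax=b-z_t$ from $x_{t-1}$. Then*
$$\big(\mathbb E\|x_t-x_\star\|_2^2\big)^{1/2}\le4^{-t}\Big(\|x_0-x_\star\|_2+\frac{5t}{4\sigma_r}\|z_0-(b-Ax_\star)\|_2\Big).$$

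**Proof.** The cost follows from Lemma 3.

(i) Let $\hat x$ be any solution of (1) such that $e=x-\hat x\in\mathcal R(A^T)$. By (8), Algorithm 1 carries out the recurrence of Lemma 4 with $\alpha=0$. Its output differs from $\hat x$ by $u_k/p_k(0)$, which lies in $\mathcal R(A^T)$. Lemmas 4 and 2(a) give
$$\big(\mathbb E\|u_k\|_M^2\big)^{1/2}\le2B\|e\|_M.$$
On $\mathcal R(A^T)$ we have $\sqrt\mu\,\|u\|_2\le\|u\|_M\le\|u\|_2$. So one cycle multiplies the root mean square distance to $\hat x$ by at most $2B/(\Theta\sqrt\mu)=1/4$. Taking $\hat x=x_\star$ proves (i).

(ii) Put $z_\star=b-Ax_\star$. Then $A^Tz_\star=0$ and $z_0-z_\star\in\mathcal R(A)$. The preceding argument, applied to $A^T$, shows that $z_t-z_\star\in\mathcal R(A)$ and
$$\big(\mathbb E\|z_t-z_\star\|_2^2\big)^{1/2}\le4^{-t}\|z_0-z_\star\|_2.$$
Hence $Ax=b-z_t$ is consistent, and its minimum norm solution is within $\|z_t-z_\star\|_2/\sigma_r$ of $x_\star$. Write $\varepsilon_t=(\mathbb E\|x_t-x_\star\|_2^2)^{1/2}$. Conditioning on $x_{t-1}$ and $z_t$ and using the triangle inequality, we find
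$$\varepsilon_t\le\tfrac14\varepsilon_{t-1}+\tfrac54\,4^{-t}\|z_0-z_\star\|_2/\sigma_r .$$
Induction on $t$ gives the result. ∎

**Remark 1.** Formula (3) can be read in terms of preconvergence. About $\nu(\rho)$ rows resolve the part of the spectrum above $\rho$, and by (10) this work is repeated about $1/\gamma_\rho$ times.

The reading is simplest when no row has unusually large leverage, so that $\nu(s)$ is comparable to $\sum_i\lambda_i/(\lambda_i+s)$. Then, up to a factor $C\Lambda$,
$$\mathcal N(E,\nu)\approx\sum_{i=1}^r\frac1{\gamma_{\lambda_i}(E)} .$$
The upper bound follows from Lemma 1(a) and $\frac{\lambda_i}{\lambda_i+\rho}G(\rho)\le G(\lambda_i)$. The lower bound follows by grouping the $\lambda_i$ dyadically. So each singular value has its own price in rows, set by the part of the spectrum below it.

The next theorem shows that this price cannot be lowered.

**Theorem 6.** *Let $E$ be an inclusion set, $\nu$ admissible, and $0<\varepsilon\le1/8$. Suppose that a linear Kaczmarz method with $T$ rows satisfies*
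$$\mathbb E\|x_{T+1}-x_\star\|_2^2\le\varepsilon^2\|x_0-x_\star\|_2^2$$
*for all consistent systems with $A\in\mathcal A(E,\nu)$ and all $x_0\in\mathcal R(A^T)$. Then*
$$T\ge c\,\mathcal N(E,\nu)\log(1/\varepsilon).$$

**Proof.** By Lemma 1(a,b), restricting (3) to $\rho\le1/6$ changes it by at most a constant factor. Fix such a $\rho\in E$ and put $d=\max(2,\lfloor\nu(\rho)/2\rfloor-1)$. Then $d-1\ge\nu(\rho)/8$ and $(d+1)\rho\le1/2$.

*Test matrices.* For $\lambda\in E$ with $\lambda\le\rho$, let
$$M=\operatorname{diag}(\rho I_d,\ \lambda,\ 1-d\rho-\lambda).$$
Let the rows of $A$ be the unit vectors $(M^{1/2}w)^T$ with $w\in\{\pm1\}^{d+2}$. Then $A^TA/\|A\|_F^2=M$, the eigenvalues lie in $E$, and $\nu_A(s)=\sum_i\lambda_i/(\lambda_i+s)$.

If $d=2$, this sum is at most $4/(1+s)\le4\nu(s)$. Otherwise it is at most
$$\tfrac12\nu(\rho)\min(1,\rho/s)+\frac1{1+s}\le\tfrac32\nu(s).$$
So $A\in\mathcal A(E,\nu)$. We take $b=0$.

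*The mean.* Regard $L$ as a strictly lower triangular matrix, and let $p(\zeta)$ be the last entry of $(I+\zeta L)^{-1}\psi$. This is a polynomial with $p(0)=1$, and $\mathbb E[x_{T+1}]=p(M)x_0$. Taking $x_0$ to be an eigenvector for $\lambda$ and varying $\lambda$, we obtain
$$|p|\le\varepsilon\quad\text{on }E\cap(0,\rho]. \tag{13}$$

*The variance.* Fix one test matrix. Let $\Pi$ be the projection on the first $d$ coordinates, let $x_0$ be a unit vector in its range, and put $f_t=\mathbb E\|\Pi x_t\|_2^2$. The vectors $\xi_s=\Pi(a_sa_s^T-M)x_s$ are martingale differences, and
$$\mathbb E\|\xi_s\|_2^2=d\rho\,\mathbb E\|x_s\|_M^2-\rho^2f_s\ge(d-1)\rho^2f_s .$$
Put $v=(I+\rho L)^{-1}\psi$ and $R=\rho(I+\rho L)^{-1}L$. Solving the recurrence gives $\Pi x_t=v_tx_0-\rho^{-1}\sum_{s<t}R_{ts}\xi_s$. Therefore
$$f_t\ge v_t^2+(d-1)\sum_{s<t}R_{ts}^2f_s. \tag{14}$$
Also, $(I+\zeta L)^{-1}\psi=(I+\omega R)^{-1}v$ with $\omega=\zeta/\rho-1$.

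By (14) and induction, the entries of this vector with $f_t=0$ vanish identically, so we delete those indices. The last index remains, because $p(0)=1$. Put
$$\hat v_t=v_t/\sqrt{f_t},\qquad \hat R_{ts}=R_{ts}\sqrt{f_s/f_t},\qquad \tau=\frac{T+1}{d-1}.$$
By (14), $|\hat v_t|\le1$ and every row of $\hat R$ has squared norm at most $1/(d-1)$. In particular $\|\hat R\|_F^2\le\tau$.

*Growth of $p$.* A strictly triangular matrix $Q$ satisfies Carleman's inequality
$$\|(I+Q)^{-1}\|_2^2\le\exp(1+\|Q\|_F^2).$$
Indeed, the squared singular values of $I+Q$ have product one, and their sum exceeds the dimension by $\|Q\|_F^2$. It remains to apply $s\le e^{s-1}$ to all but the smallest of them.

Let $|\zeta|\le\rho$, so that $|\omega|\le2$. Write
$$(I+\omega\hat R)^{-1}\hat v=\hat v-\omega\hat R(I+\omega\hat R)^{-1}\hat v.$$
The last entry of this vector is $p(\zeta)/\sqrt{f_{T+1}}$, and $f_{T+1}\le\varepsilon^2$. Hence
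$$|p(\zeta)|\le\varepsilon\big(1+2\sqrt\tau\,e^{1/2+2\tau}\big)\le\varepsilon\,e^{1+3\tau}. \tag{15}$$

Finally, $\log|p|$ is subharmonic. Stopping a Brownian motion on $E$ or on the circle $|\zeta|=\rho$ and using (13) and (15), we get
$$0=\log|p(0)|\le\log\varepsilon+\gamma_\rho(E)(1+3\tau).$$
Since $\log(1/\varepsilon)\ge2$, it follows that $\tau\ge\log(1/\varepsilon)/(6\gamma_\rho(E))$. As $T\ge1$,
$$2T\ge T+1\ge\frac{\nu(\rho)}{48\,\gamma_\rho(E)}\log\frac1\varepsilon .$$
Taking the supremum over $\rho$ completes the proof. ∎

**Remark 2.** Like the classical optimality of Chebyshev iteration, Theorem 6 concerns prescribed coefficients. It places no limit on memory. It does not apply to methods that compute their coefficients from the rows, or to methods that store a sample of rows and reuse it.

Algorithm 1 needs an inclusion set. We now show that one can be found from random rows, starting at the top of the spectrum. In this theorem, $\tilde O$ also hides a power of $\log n$.

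**Theorem 7.** *Suppose that only $\eta$, a number $\mu\le\lambda_r/2$ and an admissible $\nu$ with $\nu_A\le4\nu$ are known. There is a procedure that, with probability at least $0.99$, draws $\tilde O(\mathcal N(E_A,\nu)+\nu(\mu))$ rows, stores $\tilde O(1)$ vectors, and returns an inclusion set $F$ of thickness $\eta/4$ with*
$$\{\lambda_1,\dots,\lambda_r\}\subset F\subset E_A .$$
*Theorem 5 then applies to $F$, and $\mathcal N(F,\nu)\le\mathcal N(E_A,\nu)$.*

**Proof.** Start with $F=[1/6,1]$. For the values $\alpha=\frac16e^{-i\eta/4}\ge\mu$, $i=0,1,\dots$, decide in turn whether to add the interval $[e^{-\eta/4}\alpha,\alpha]$ to $F$. Put $d=\eta\alpha/4$. We construct a test that, with probability at least $0.9$,

- accepts if the interval contains an eigenvalue of $M$, and
- rejects if no eigenvalue is within $2d$ of $\alpha$.

There are $O(\Lambda)$ intervals. A majority of $O(\log\Lambda)$ repetitions of each test therefore makes all decisions correct with probability $0.99$. Correct decisions give $F\subset E_A$. They also ensure that, at stage $\alpha$, the set $F\subset[\alpha,1]$ contains all eigenvalues above $\alpha$. We assume this from now on.

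*The shifted problem.* Put $F_1=F\cup[0,\alpha]$ and $F'=F_1+\alpha$. The spectrum of $H=M+\alpha I$ lies in $F'$. This set is thick with parameter $\eta/8$, which changes $\Lambda$ only by a constant factor.

The function $g_F-g_{F_1}$ is the Green potential, in the complement of $F$, of $\pi_{F_1}$ restricted to $[0,\alpha]$. Since $F\supset[1/2,1]$, the Green kernel of that domain at $(0,x)$ is at most $g_{[1,2]}(1/x)\le\log(4/x)$. Using $g_{F_1}(0)=0$ and (4), we obtain
$$g_F(0)\le\int_0^\alpha\log\frac4x\,d\pi_{F_1}\le C\Lambda\int\log\Big(1+\frac\alpha x\Big)d\pi_{F_1}=C\Lambda\,g_{F'}(0).$$
For $\rho\in F'$ we also have $g_{F'}(-\rho)\le g_F(-2\rho)$. Lemma 1 then gives $1/\gamma_\rho(F')\le C\Lambda/\gamma_\rho(F)$.

If $\rho\le\min F$, then $\nu(\rho)/\gamma_\rho(F)\le\nu(\mu)$. Otherwise, compare $\rho$ with the largest point of $F$ not exceeding it. Lemma 1(a,b) gives $\nu(\rho)/\gamma_\rho(F)\le C\Lambda\,\mathcal N(F,\nu)$. Thus
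$$\mathcal N(F',\nu)=\tilde O\big(\mathcal N(E_A,\nu)+\nu(\mu)\big). \tag{16}$$

*The filter.* Let $\zeta_0=2\alpha+id$ and
$$f(\zeta)=\frac{2d^2}{d^2+(\zeta-2\alpha)^2}=\frac di\Big(\frac1{\zeta-\zeta_0}-\frac1{\zeta-\bar\zeta_0}\Big),\qquad\varrho=\|f(H)\|_2 .$$
In the first case of the test $\varrho\ge1$, and in the second $\varrho\le2/5$.

Apply Lemma 2 to $F'$. The point $\zeta_0$ satisfies the assumption of part (b) and has distance at least $d/2$ from $K$. A Harnack chain of $O(\log(1/\eta))$ discs joins it to $0$, so
$$g_K(\zeta_0)\ge\eta^Cg_K(0)\ge\eta^Cg_{F'}(0)/2.$$
Take $P$ from Lemma 2(b). In the formula for $f$, replace $1/(\zeta-\zeta_0)$ by the polynomial $(1-P(\zeta))/(\zeta-\zeta_0)$, and replace the other fraction by the polynomial with conjugate coefficients. For $\|P\|\le1$, this gives a real polynomial $\tilde f=\sum_j\tilde f_jp_j$ with $\|\tilde f\|\le\Lambda^C$ and $|\tilde f-f|\le4B\|P\|$ on $F'$.

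Let $s=\lceil C\log(n/\mu)\rceil$ and $\theta=1/(100s)$. A degree of $\tilde O(1/g_{F'}(0))$ makes $4B\|P\|\le\theta/2$. By Lemma 3, the index $k$ exceeds this degree for some $\Theta$ with $\log\Theta=\tilde O(1)$. Choose $\delta$ with $1/\delta=\tilde O(1)$ and $6\delta B\|\tilde f\|\le\theta/2$.

By Lemma 4, the random linear map $\mathcal Le=\sum_j\tilde f_ju_j$ satisfies
$$\big(\mathbb E\|(\mathcal L-f(H))e\|_H^2\big)^{1/2}\le\theta\|e\|_H .$$
By Lemma 3 and (16), it can be applied within the stated numbers of rows and vectors.

*The test.* Let $\mathcal P$ be a product of $s$ independent copies of $\mathcal L$. Induction gives
$$\big(\mathbb E\|(\mathcal P-f(H)^s)e\|_H^2\big)^{1/2}\le\big((\varrho+\theta)^s-\varrho^s\big)\|e\|_H .$$
Draw a standard Gaussian vector $w$, and accept if $\|\mathcal Pw\|_2\ge\sqrt\alpha/30$.

Suppose that $\varrho\ge1$, and let $e$ be a top eigenvector of $f(H)$. By Chebyshev's inequality, $\|\mathcal Pe\|_H\ge\|e\|_H/2$ with probability at least $0.99$. In that case $\|\mathcal P\|_2\ge\sqrt\alpha/3$, and $\|\mathcal Pw\|_2\ge\|\mathcal P\|_2/10$ with conditional probability at least $0.92$. So the test accepts with probability at least $0.9$.

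Suppose that $\varrho\le2/5$. Then $\mathbb E\|\mathcal Pw\|_2^2\le(2n/\alpha)4^{-s}$. By the choice of $s$ and Markov's inequality, the test rejects with probability at least $0.9$. ∎

## 4. Examples

We evaluate $\mathcal N$ in four cases, with $\nu(s)=\min(\nu_0,1/s)$. The comparisons are asymptotic. The powers of $\Lambda$ in our proofs are large, and we have not tested the method numerically.

**Example 1 (one interval).** Lemma 1 gives $1/\gamma_\rho(E)\le C\sqrt{\rho/\mu}$ for $\rho\in E$, and $\nu(\rho)\le\sqrt{\nu_0/\rho}$. Hence $\mathcal N\le C\sqrt{\nu_0/\mu}$ for every inclusion set. With $E=[\mu,1]$ and $\mu$ of order $\lambda_r$, this is the accelerated rate of [5, 6, 7, 8].

**Example 2 (comparison with exact products).** Let a thick set $F\subset[\mu,1]$ contain the $\lambda_i$. Suppose that a polynomial $p$ of degree $D$ has $p(0)=1$ and $|p|\le1/2$ on $F$. This is the usual way to show that $D$ steps of Chebyshev iteration or conjugate gradients halve the error in the energy norm.

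By (5), $g_F(0)\ge(\log2)/D$, and thickness gives $g_F(-\max F)\le\log(C/\eta)$. Lemma 1(a,b) then yields
$$\mathcal N(F\cup[1/6,1],\nu)=\tilde O(\nu_0D).$$
So, for every such bound, one product with $A^TA$ can be traded for $\tilde O(\nu_0)$ independent rows. For a tall matrix with equal row norms and nearly equal leverage scores, $\nu_0=O(n)$ however large $m$ is.

**Example 3 (several bands).** Let $E$ consist of disjoint intervals $[s_i,t_i]$, $i=1,\dots,q$, in increasing order, and put $\kappa_i=t_i/s_i$. Applying Lemma 1(b) to each band and each gap gives
$$\mathcal N\le\nu_0\,C^q\prod_{i=1}^q\sqrt{\kappa_i}\ \prod_{i=1}^{q-1}\log\frac{e\,s_{i+1}}{t_i}.$$
The proof of Theorem 5(i) uses neither $\|a\|_2=1$ nor $\nu(s)\le1/s$. It therefore applies to the unnormalized rows of [16], scaled so that $M\preceq I$. If their kurtosis is bounded, Cauchy–Schwarz gives (2) with a constant $\nu=O(n)$. For fixed $q$, the resulting count is $\tilde O(n\prod_i\sqrt{\kappa_i})$, against $n\prod_i\tilde O(\kappa_i^2)$ in [16], and no independence between the coordinates is needed.

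**Example 4 (a wide gap).** The following family is modelled on the experiment of Zhang and Li [11]. Take an $n\times n$ matrix whose rows and columns have norms of order one, and append zero rows so that (1) may be inconsistent. Suppose that some singular values lie in $[\sigma,2\sigma]$, with $\sigma$ very small, and the others lie in $[1/2,3/2]$. Then $\nu_0=O(n)$ for both $A$ and $A^T$. The numbers of rows and columns per digit of accuracy are as follows.

| Method | Rows and columns per digit |
|---|---|
| REK [3, 4] | $O(n/\sigma^2)$ |
| Momentum [5, 6] in both stages | $\tilde O(n/\sigma)$ |
| Theorem 5(ii) | $n\log^{C}(n/\sigma)$ |

Up to logarithms, the rate of the preconvergence phase is kept for the whole run. This remains true when half of the singular values are small, in which case storing their singular vectors for deflation would take $n/2$ vectors.

## References

[1] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937) 355–357.

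[2] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262–278.

[3] A. Zouzias, N. M. Freris, Randomized extended Kaczmarz for solving least squares, SIAM J. Matrix Anal. Appl. 34 (2013) 773–793.

[4] K. Du, Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms, Numer. Linear Algebra Appl. 26 (2019) e2233.

[5] Y. T. Lee, A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, in: FOCS, 2013.

[6] J. Liu, S. J. Wright, An accelerated randomized Kaczmarz algorithm, Math. Comp. 85 (2016) 153–178.

[7] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford, Accelerating stochastic gradient descent for least squares regression, in: COLT, 2018.

[8] R. M. Gower, F. Hanzely, P. Richtárik, S. U. Stich, Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization, in: NeurIPS, 2018.

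[9] Y. Jiao, B. Jin, X. Lu, Preasymptotic convergence of randomized Kaczmarz method, Inverse Problems 33 (2017) 125012.

[10] S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, SIAM J. Matrix Anal. Appl. 42 (2021) 608–615.

[11] Y. Zhang, H. Li, Preconvergence of the randomized extended Kaczmarz method, arXiv preprint, May 2021.

[12] T. A. Driscoll, K.-C. Toh, L. N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998) 547–578.

[13] S. J. Alderman, R. W. Luikart, N. F. Marshall, Randomized Kaczmarz with geometrically smoothed momentum, SIAM J. Matrix Anal. Appl. 45 (2024).

[14] M. Dereziński, D. Needell, E. Rebrova, J. Yang, Randomized Kaczmarz methods with beyond-Krylov convergence, arXiv:2501.11673.

[15] Y. Ke, H. Luo, Robust Kaczmarz methods for nearly singular linear systems, arXiv:2602.21916.

[16] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales, in: COLT, 2022; arXiv:2111.03137.

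[17] Y. Saad, Least squares polynomials in the complex plane and their use for solving nonsymmetric linear systems, SIAM J. Numer. Anal. 24 (1987) 155–169.

[18] T. Barth, T. Manteuffel, Multiple recursion conjugate gradient algorithms, Part I: sufficient conditions, SIAM J. Matrix Anal. Appl. 21 (2000) 768–796.

[19] D. Yarotsky, Corner gradient descent, arXiv preprint, 2025.

[20] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[21] M. Benedicks, Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$, Ark. Mat. 18 (1980) 53–72.

[22] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
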